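\documentclass[10pt,aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Gradient Variance of the Quantum Tilted Loss: A Short Proof and Sharper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Global cost functions produce barren plateaus even in circuits without entangling gates. Qiu, Lumbreras, Li and Rebentrost showed that, on the global-projector benchmark, the Quantum Tilted Loss (QTL) keeps this plateau at small fixed tilt, while a negative tilt linear in the number of qubits $n$ raises the gradient variance to $\Omega(1/n^2)$. We give a short, self-contained proof of their theorem. Its main step compares two values of the loss along one rotation angle. The loss equals $1$ at angle $\pi$, and at angle $0$ it is bounded by a sum of single-qubit terms. The fundamental theorem of calculus then bounds the variance from below, with no formula for the gradient. For the same tilt schedule, this improves $\Omega(1/n^2)$ to $\Omega(1)$. A separate calculation shows that the variance in fact grows exponentially under that schedule, and locates the tilt at which decay turns into growth.
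\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Variational quantum algorithms train a parameterized circuit by minimizing a measured loss. Training stalls on a barren plateau, where the gradient variance at random initialization is exponentially small in the number of qubits~\cite{McClean}. A basic example is due to Cerezo \emph{et al.}~\cite{Cerezo}: one layer of single-qubit rotations, scored by a global projector, has gradient variance $\frac18(\frac38)^{n-1}$.

One response is to apply a nonlinear function to the measured statistics. Functions of bounded sensitivity inherit the plateau~\cite{Thanasilp,MaLi}, whereas logarithmic losses can amplify small gradients~\cite{Kieferova,MaLi}. Exponential tilting, which underlies the Gibbs objective~\cite{Gibbs} and tilted empirical risk minimization~\cite{TERM}, moves between these two behaviors. Qiu, Lumbreras, Li and Rebentrost~\cite{QTL} studied it under the name Quantum Tilted Loss (QTL). Their main trainability result, Theorem~12 of Ref.~\cite{QTL}, concerns the example above. It states that a small fixed tilt $\gamma$ changes the variance by a factor $1+\mathcal O(\gamma)$, and that the schedule $\gamma(n)=2(n-1)\log(3/8)$ gives variance $\Omega(1/n^2)$. Their proof of the second statement, the only one we know of, combines a concavity estimate with the exact evaluation of a parametric trigonometric integral.

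In this work, we reprove that theorem by comparing loss values. The contributions are as follows:
\begin{itemize}
\item \textbf{A short proof with a stronger conclusion.} We prove both regimes directly from the definition of the loss. The large-tilt bound needs only the values of the loss at $\theta_k=0$ and $\theta_k=\pm\pi$, and it gives a positive constant in place of $1/n^2$ (Theorem~\ref{thm:main}).
\item \textbf{The exact growth rate.} We determine the variance at every negative tilt up to an additive error $1/\gamma^2$ (Proposition~\ref{prop:sharp}). This complement is not used in the proof of the theorem.
\end{itemize}

\section{Quantum Tilted Loss on the Projector Benchmark}

\subsection{Notations and preliminaries}

Logarithms are natural. The angles $\theta_1,\dots,\theta_n$ are independent and uniform on $(-\pi,\pi)$, and $\E$ and $\Var$ refer to this distribution. An index $k\in\{1,\dots,n\}$ is fixed throughout. The benchmark of Refs.~\cite{Cerezo,QTL} consists of the state and observable
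\begin{equation}
|\psi(\bm\theta)\rangle=\bigotimes_{j=1}^n e^{i\theta_j\sigma_x/2}|0\rangle,
\qquad
O_G=\mathbb I-|0\rangle\langle0|^{\otimes n}.
\end{equation}
Since $\langle0|e^{i\theta\sigma_x/2}|0\rangle=\cos(\theta/2)$, the fidelity of this state with $|0\rangle^{\otimes n}$ is
\begin{equation}
F(\bm\theta)=\prod_{j=1}^n\cos^2(\theta_j/2).
\end{equation}

\subsection{Definition and properties}

\begin{definition}[Projector QTL~\cite{QTL}]
For $\gamma\ne0$, the tilted loss of the benchmark is
\begin{equation}
\cL_\gamma(\bm\theta):=\frac1\gamma\log Z_\gamma(\bm\theta),
\qquad
Z_\gamma(\bm\theta):=\langle\psi(\bm\theta)|e^{\gamma O_G}|\psi(\bm\theta)\rangle .
\end{equation}
At $\gamma=0$ it is the standard global cost $\cL_0:=1-F$.
\end{definition}

A measurement of $O_G$ returns $0$ with probability $F$ and $1$ otherwise, so
\begin{equation}\label{eq:Z}
Z_\gamma=F+e^\gamma(1-F)>0.
\end{equation}
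Thus $\cL_\gamma$ is smooth and $2\pi$-periodic in each angle. The derivative of a periodic function has mean zero, and therefore
\begin{equation}\label{eq:var}
\Var[\partial_{\theta_k}\cL_\gamma]=\E\big[(\partial_{\theta_k}\cL_\gamma)^2\big].
\end{equation}

\section{Trainability: Gradient Variance from Loss Differences}

\subsection{Projector benchmark: intuition and main theorem}

Consider a negative tilt, and turn the single angle $\theta_k$ from $0$ to $\pi$. At the end of the turn the fidelity vanishes, so the loss is $1$. At the start, the loss is at most $-\log F/|\gamma|$, and $-\log F$ is a sum of $n-1$ single-qubit terms of mean $\log4$. Once $|\gamma|$ exceeds $(n-1)\log4$ by a constant factor, the loss must on average climb a constant height over an interval of length $\pi$. Its mean absolute slope then cannot be small. This is the second part of the following theorem.

\begin{theorem}[Gradient-variance regimes]\label{thm:main}
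The projector benchmark satisfies the following.
\begin{itemize}
\item Fixed tilt: For all $n\ge1$ and $\gamma\in\mathbb R$,
\begin{equation}\label{eq:small}
\frac{e^{-2|\gamma|}}8\Big(\frac38\Big)^{n-1}
\le\Var[\partial_{\theta_k}\cL_\gamma]\le
\frac{e^{2|\gamma|}}8\Big(\frac38\Big)^{n-1}.
\end{equation}
\item Negative tilt: For all $n\ge1$ and $\gamma<0$,
\begin{equation}\label{eq:large}
\sqrt{\Var[\partial_{\theta_k}\cL_\gamma]}
\ge\frac1\pi\Big(1-\frac{(n-1)\log4}{|\gamma|}\Big).
\end{equation}
\end{itemize}
In particular, for $|\gamma|\le1$ the variance is $\frac18(\frac38)^{n-1}(1+\mathcal O(\gamma))$ uniformly in $n$. For $n\ge2$ and $\gamma(n)=2(n-1)\log(3/8)$,
\begin{equation}\label{eq:schedule}
\Var[\partial_{\theta_k}\cL_{\gamma(n)}]
\ge\frac1{\pi^2}\Big(1-\frac{\log2}{\log(8/3)}\Big)^2>0.008 .
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the complete proof. The last two assertions give all of Theorem~12 of Ref.~\cite{QTL}, for the same model, initialization and schedule, with $\Omega(1/n^2)$ strengthened to $\Omega(1)$.

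\subsection{Relation to earlier arguments}

Our fixed-tilt argument is the chain-rule computation of Ref.~\cite{QTL} with explicit constants, and the untilted variance that it uses was computed in Ref.~\cite{Cerezo}. The simplification lies in the large-tilt regime.

There, Ref.~\cite{QTL} views the squared gradient as a function of $B^2$, where $B=\prod_{j\ne k}\cos^2(\theta_j/2)$. It differentiates this function twice to establish concavity and bounds it below by a chord. It then evaluates the remaining integral over $\theta_k$ by differentiation in a parameter and partial fractions. Finally, it tunes $\gamma$ so that an exponentially large factor in this integral cancels $\E[B^2]=(3/8)^{n-1}$. Our proof needs none of these steps. It also gives more, because the chord estimate amounts to setting $B=1$ in the denominator of the gradient. That discards the amplification caused by the small overlap on the other $n-1$ qubits, which the inequality $Z_\gamma\ge F$ retains.

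The two tools we use are known. Bounding a cost difference by an integral of the gradient is how Arrasmith \emph{et al.}~\cite{Arrasmith} showed that barren plateaus force cost concentration; see also Ref.~\cite{Miao}. We use this comparison as a lower bound on the gradient. The constant $\log4$ comes from Euler's log-sine integral, whose classical doubling proof we include. Our contribution is the observation that these tools and $Z_\gamma\ge F$ suffice for the tilted loss.

\subsection{Exact growth rate and gradient resolvability}

Theorem~\ref{thm:main} controls the variance through the first absolute moment of the gradient. The second moment itself can be much larger.

\begin{proposition}[Two-sided estimate at negative tilt]\label{prop:sharp}
For all $n\ge1$ and $\gamma<0$,
\begin{equation}\label{eq:sharp}
\frac{e^{|\gamma|/2}}2\Big(\frac2\pi\Big)^{n-1}-1
\le\gamma^2\Var[\partial_{\theta_k}\cL_\gamma]\le
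\frac{e^{|\gamma|/2}}2\Big(\frac2\pi\Big)^{n-1}.
\end{equation}
\end{proposition}

We prove this in Appendix~\ref{app:sharp}. For $\gamma=-c(n-1)$ with fixed $c>0$, it shows that the variance decays exponentially if $c<2\log(\pi/2)$ and grows exponentially if $c>2\log(\pi/2)$. The schedule of Ref.~\cite{QTL} lies in the second range, and gives
\begin{equation}
\Var[\partial_{\theta_k}\cL_{\gamma(n)}]
=\Theta\!\left(\frac1{n^2}\Big(\frac{16}{3\pi}\Big)^{n}\right),
\qquad \frac{16}{3\pi}\approx1.70 .
\end{equation}

A large variance does not mean that a typical gradient is large. For $\gamma<0$, Eq.~\eqref{eq:Z} gives
\begin{equation}
|\partial_{\theta_k}\cL_\gamma|
=\frac{(1-e^\gamma)F}{Z_\gamma}\,\frac{|\tan(\theta_k/2)|}{|\gamma|}
\le\frac{|\tan(\theta_k/2)|}{|\gamma|},
\end{equation}
so under a linear schedule the median of $|\partial_{\theta_k}\cL_\gamma|$ is $\mathcal O(1/n)$. Nor does it mean that the gradient is easy to measure. Since $\E[F]=2^{-n}$, a batch of $N$ measurements of $O_G$ at a random initial point returns only the outcome $1$ with probability at least $1-N2^{-n}$. This agrees with the trainability--estimability trade-off of Ref.~\cite{QTL} and with the limits on classical post-processing in Ref.~\cite{Saem}.

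\section{Conclusion and Discussions}

The effect of a linear negative tilt on the projector benchmark can be read from the values of the loss. The logarithm turns the global fidelity into a sum of single-qubit terms, which pulls the mean loss below $1$ at $\theta_k=0$. The loss stays equal to $1$ at $\theta_k=\pm\pi$, and the gradient must account for the difference. Two extensions seem worth pursuing.
\begin{enumerate}
\item \textbf{Entangling circuits:} The argument uses only that the fidelity vanishes at one value of an angle and that $\E[-\log F]$ is controlled at another. It would be useful to identify entangling circuits with both properties.
\item \textbf{Noise:} Noise can remove the exact zero of the fidelity. One would like to know how much of the loss difference survives at a given noise rate.
\end{enumerate}

\appendix
\section*{Supplemental material}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

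Theorem~\ref{thm:main} [Gradient-variance regimes]
\textit{The variance $\Var[\partial_{\theta_k}\cL_\gamma]$ is within a factor $e^{2|\gamma|}$ of $\frac18(\frac38)^{n-1}$. For $\gamma<0$, its square root is at least $\frac1\pi\big(1-(n-1)\log4/|\gamma|\big)$, which is a positive constant under the schedule $\gamma(n)=2(n-1)\log(3/8)$, $n\ge2$.}

\begin{proof}
\emph{Step 1: fixed tilt.}
For $\gamma\ne0$, Eq.~\eqref{eq:Z} gives
\begin{equation}
\partial_{\theta_k}\cL_\gamma=-\frac{(e^\gamma-1)/\gamma}{Z_\gamma}\,\partial_{\theta_k}F .
\end{equation}
Both $(e^\gamma-1)/\gamma=\int_0^1e^{s\gamma}\,ds$ and $Z_\gamma$ lie between $1$ and $e^\gamma$, so their ratio lies in $[e^{-|\gamma|},e^{|\gamma|}]$. At $\gamma=0$ the formula holds with ratio $1$. By independence,
\begin{equation}
\E\big[(\partial_{\theta_k}F)^2\big]
=\E\Big[\frac{\sin^2\theta_k}{4}\Big]\prod_{j\ne k}\E\big[\cos^4(\theta_j/2)\big]
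=\frac18\Big(\frac38\Big)^{n-1}.
\end{equation}
Together with Eq.~\eqref{eq:var}, this proves Eq.~\eqref{eq:small}.

\medskip
\emph{Step 2: negative tilt.}
Fix the angles $\theta_j\in(-\pi,\pi)$ for $j\ne k$, and let $\ell(t)$ be the loss at $\theta_k=t$. At $t=\pm\pi$ we have $F=0$ and $Z_\gamma=e^\gamma$. At $t=0$ we use $Z_\gamma\ge F$ and $\gamma<0$. This gives
\begin{equation}
\ell(\pm\pi)=1,
\qquad
\ell(0)\le-\frac1{|\gamma|}\sum_{j\ne k}\log\cos^2(\theta_j/2).
\end{equation}
By the fundamental theorem of calculus on $[-\pi,0]$ and on $[0,\pi]$,
\begin{equation}\label{eq:climb}
\frac1{2\pi}\int_{-\pi}^{\pi}|\ell'(t)|\,dt
\ge\frac{1-\ell(0)}\pi
\ge\frac1\pi\Big(1+\frac1{|\gamma|}\sum_{j\ne k}\log\cos^2(\theta_j/2)\Big).
\end{equation}
For a uniform angle $\theta$, let $m:=\E[\log\cos^2(\theta/2)]$, which is finite because logarithmic singularities are integrable. The three squares in the identity $\sin^2\theta=4\sin^2(\theta/2)\cos^2(\theta/2)$ have the same distribution. Taking logarithms and expectations gives $m=\log4+2m$, so $m=-\log4$.

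Now average Eq.~\eqref{eq:climb} over the remaining angles. By Eq.~\eqref{eq:var} and the Cauchy--Schwarz inequality,
\begin{equation}
\sqrt{\Var[\partial_{\theta_k}\cL_\gamma]}
\ge\E\,|\partial_{\theta_k}\cL_\gamma|
\ge\frac1\pi\Big(1-\frac{(n-1)\log4}{|\gamma|}\Big),
\end{equation}
which is Eq.~\eqref{eq:large}. For $|\gamma|=2(n-1)\log(8/3)$ the bracket equals $1-\log2/\log(8/3)$, which is positive because $2<8/3$. Squaring gives Eq.~\eqref{eq:schedule}.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Proposition~\ref{prop:sharp} [Two-sided estimate at negative tilt]
\textit{For $\gamma<0$, the difference $\frac12e^{|\gamma|/2}(2/\pi)^{n-1}-\gamma^2\Var[\partial_{\theta_k}\cL_\gamma]$ lies in $[0,1]$.}

\begin{proof}
Fix the angles other than $\theta_k$ and put $B=\prod_{j\ne k}\cos^2(\theta_j/2)$. By Eq.~\eqref{eq:Z}, the value of $Z_\gamma$ at $\theta_k=t$ is
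\begin{equation}
z(t)=a^2\cos^2(t/2)+b^2\sin^2(t/2),
\qquad a:=\sqrt{B+e^\gamma(1-B)},\quad b:=e^{\gamma/2}.
\end{equation}
Since $z''=\frac12(a^2+b^2)-z$, we have
\begin{equation}
\gamma^2(\partial_{\theta_k}\cL_\gamma)^2=\Big(\frac{z'}z\Big)^2
=\frac{z''}z-\Big(\frac{z'}z\Big)'
=\frac{a^2+b^2}{2z}-1-\Big(\frac{z'}z\Big)'.
\end{equation}
The last term averages to zero over a period. The substitution $u=\tan(t/2)$ gives
\begin{equation}
\frac1{2\pi}\int_{-\pi}^\pi\frac{dt}{z(t)}
=\frac1\pi\int_{-\infty}^\infty\frac{du}{a^2+b^2u^2}=\frac1{ab}.
\end{equation}
Writing $r=a/b$ and averaging over the other angles, we obtain the exact formula
\begin{equation}\label{eq:exact}
\gamma^2\Var[\partial_{\theta_k}\cL_\gamma]=\E\Big[\frac{r+r^{-1}}2-1\Big].
\end{equation}
Let $x=e^{|\gamma|/2}\sqrt B$. Then $r^2=1-B+x^2$ and $0\le B\le\min\{1,x^2\}$, so $\max\{1,x\}\le r\le1+x$. The bracket in Eq.~\eqref{eq:exact} therefore lies between $x/2-1$ and $x/2$. Finally, $\E[\cos(\theta_j/2)]=2/\pi$, so independence gives $\E[x]=e^{|\gamma|/2}(2/\pi)^{n-1}$. This proves Eq.~\eqref{eq:sharp}.
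\end{proof}

\end{document}
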